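\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qbar}{\bar q}
\newcommand{\Kraft}{\mathsf{Kr}}
\newcommand{\dl}[2]{D(#1\,\|\,#2)}

\title{Why Do Only Bayes Mixtures Reach the Frontier?\\
The Kraft Law for Regret as Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor cannot have small total regret on many sources that the data
eventually tell apart. The frontier theorem of Ozelim, Uthamacumaran and Zenil
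makes this exact: on a countable family of mutually singular sources the
regrets obey Kraft's inequality, every profile obeying it occurs, and equality
singles out the full-mass Bayes mixtures. We give a simpler proof. Take square
roots of the probabilities of the strings of length $n$. Singular sources then
become almost orthonormal vectors, the Kraft law follows from Bessel's
inequality, and expanding one square gives both the law and its equality case.
Exact attainment and the three-term formula for the Kraft deficit follow by
applying the law again. The argument uses no densities, no system of disjoint
carriers and no convergence theorem for relative entropy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayes mixture that gives a source weight $w$ has total log-loss regret at most
$\log(1/w)$ on it. Hutter proved that such mixtures are Pareto-optimal and asked
when they account for all Pareto-optimal strategies~\cite[\S5.2]{hutter}.
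Ozelim, Uthamacumaran and Zenil answer this for total regret on countable
families of mutually singular sources. Their \emph{frontier
theorem}~\cite[Thm.~2.7]{ouz} is the exact form of the thesis of their paper,
that all predictors divide up the same budget. It is the theorem reproved here.

Their proof works on infinite sequences. It extracts a measure $\qbar$ from the
predictor $q$ and, using the convergence theorem for relative entropy, writes
the total regret as an integral involving $\qbar$. It then builds disjoint
Borel carriers for the sources, bounds the integral on each carrier, and
examines when the bounds are tight.

\paragraph{The Bessel lens.}
We stay at a finite horizon. Regard $\sqrt q$ and $\sqrt{\mu_k}$ as vectors
indexed by the strings of length $n$, and let $R_k$ be the total regret of $q$
on $\mu_k$. For finitely many mutually singular sources,
\[
\sum_k 2^{-R_k}\;\le\;\sum_k\bigl\langle\sqrt q,\sqrt{\mu_k}\bigr\rangle^2
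\;\le\;\bigl\|\sqrt q\bigr\|^2+o(1)\;\le\;1+o(1).
\]
The first step is Jensen's inequality. The second is Bessel's, since the
$\sqrt{\mu_k}$ are orthonormal in the limit.

\paragraph{Contributions.}
The theorem is that of~\cite{ouz}; the contribution is the proof.
\begin{enumerate}
\item[(i)] \emph{One lemma.} The Kraft law and its equality case come from a
single computation with finite sums (Lemma~\ref{lem:bessel}).
\item[(ii)] \emph{The order of deduction is reversed.} In~\cite{ouz} the
expression of regret through $\qbar$ comes first, and every clause rests on it.
Here it is needed only for the deficit formula, and is itself deduced from the
Kraft law for two sources.
\item[(iii)] \emph{An explicit converse.} That the law fails on every
non-singular pair follows, with a margin, from $\log(1+t)\ge\min\{1,t\}$.
\end{enumerate}

\paragraph{How to read this paper.}
Section~\ref{sec:background} gives the definitions and the theorem, and
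Section~\ref{sec:square} states the lemma. Appendix~\ref{app:proofs} contains the
whole proof, including that of the one classical Fact we state.
Appendix~\ref{app:provenance} credits the ingredients.

\section{Background and the Bessel lens}
\label{sec:background}

\subsection{Predictors, regret and shares}

Let $\Ac$ be a finite alphabet, $\epsilon$ the empty string and $\log$ the binary
logarithm. A \emph{source} is a Borel probability measure on $\Ac^\infty$. For a
measure $\nu$ and a string $x$, we write $\nu(x)$ for the measure of the cylinder
of sequences that begin with $x$.

\begin{definition}[Predictors, mass, regret and shares]
A \emph{predictor} is a map $q:\Ac^*\to[0,1]$ with $q(\epsilon)=1$ and
$q(x)\ge\sum_{a\in\Ac}q(xa)$. Its \emph{mass}, and its \emph{regret} on a source
$\mu$ at horizon $n\ge1$, are
\[
m(q):=\lim_{n\to\infty}\sum_{x\in\Ac^n}q(x)\le1,\qquad
R_n(q;\mu):=\E_\mu\log\frac{\mu(X_{1:n})}{q(X_{1:n})}.
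\]
By the chain rule and Gibbs' inequality, $R_n$ is nonnegative and nondecreasing
in $n$; its limit is $R_\infty(q;\mu)\in[0,\infty]$. The \emph{share} that $q$
gives $\mu$ is $\sigma(q;\mu):=2^{-R_\infty(q;\mu)}$, where $2^{-\infty}=0$.
\end{definition}

A measure of mass at most one is read as a predictor through its values on
nonempty strings, and inequalities between predictors refer to those values.
Directly from the definition,
\begin{equation}
\label{eq:dom}
q\ge c\,\mu\quad\Longrightarrow\quad\sigma(q;\mu)\ge c .
\end{equation}

Relative entropy between sources is $\dl\mu\nu:=R_\infty(\nu;\mu)$, as
in~\cite[\S5]{ouz}. (Appendix~B of~\cite{ouz} writes it as
$\int\log\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$, and $\infty$ otherwise. The two
definitions agree~\cite[Thm.~21]{veh}. We mention this only to match notation;
no step below uses it.)

\paragraph{Bayes mixtures.}
Throughout, $\Fam=(\mu_k)_{k\in J}$ is a nonempty countable family of sources.
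Weights $w_k\ge0$ with $\sum_kw_k\le1$ define the \emph{Bayes mixture}
$\xi_w:=\sum_kw_k\mu_k$. Its mass is $\sum_kw_k$, and it is \emph{full-mass} when
this sum is one.

\subsection{Singularity as orthogonality}

The \emph{affinity} of two sources at horizon $n$ is the inner product of their
square roots,
\[
B_n(\mu,\nu):=\sum_{x\in\Ac^n}\sqrt{\mu(x)\nu(x)} .
\]
As usual, $\mu\perp\nu$ means that $\mu(E^c)=\nu(E)=0$ for some Borel set $E$. We
call $\Fam$ \emph{singular} if $\mu_j\perp\mu_k$ whenever $j\ne k$.

\begin{fact}[Singularity at finite horizons; \cite{kakutani,ckraft}]
\label{fact:sing}
For sources $\mu$ and $\nu$ the following are equivalent:
\[
\textup{(a)}\ \mu\perp\nu;\qquad
\textup{(b)}\ B_n(\mu,\nu)\to0;\qquad
\textup{(c)}\ \inf_n\sum_{x\in\Ac^n}\min\{\mu(x),\nu(x)\}=0 .
\]
\end{fact}

\noindent(Proof: Appendix~\ref{app:lemma}.)

\subsection{The frontier and its ledger}

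\paragraph{Setting.}
The \emph{Kraft sum} of $q$ is $Z(q):=\sum_k\sigma(q;\mu_k)$, and
$C_\infty(\Fam):=\sup_qZ(q)$. Let $\Kraft_J$ be the set of profiles
$r\in[0,\infty]^J$ with $\sum_k2^{-r_k}\le1$. A profile is \emph{Pareto-optimal} if
no other member of $\Kraft_J$ is at most as large in every coordinate.

\begin{theorem}[{Frontier theorem; \cite[Thm.~2.7]{ouz}}]
\label{thm:frontier}
In \textup{(i)--(iii)}, assume that $\Fam$ is singular.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Kraft law.)} Every predictor $q$ has $Z(q)\le1$. The
deficit $1-Z(q)$ is the sum of the three nonnegative terms in~\eqref{eq:ledger}
below.
\item[\textup{(ii)}] \textup{(Attainment.)} If $r\in\Kraft_J$ and $w_k=2^{-r_k}$,
then $R_\infty(\xi_w;\mu_k)=r_k$ for all $k$.
\item[\textup{(iii)}] \textup{(Equality.)} $Z(q)=1$ holds exactly when $q$ agrees
on all strings with a full-mass mixture $\xi_w$, whose weights must then be
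$w_k=\sigma(q;\mu_k)$. The Pareto-optimal profiles in $\Kraft_J$ are those with
$\sum_k2^{-r_k}=1$.
\item[\textup{(iv)}] \textup{(Converse.)} If $\mu_i\not\perp\mu_j$ with $i\ne j$,
then the shares that $\frac12(\mu_i+\mu_j)$ gives $\mu_i$ and $\mu_j$ sum to more
than one. Consequently $C_\infty(\Fam)=1$ if and only if $\Fam$ is singular.
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:frontier}.)

\medskip
The terms of the deficit need some notation. For a predictor $q$, the decreasing
limit $\qbar(x):=\lim_N\sum_{y\in\Ac^N}q(xy)$ satisfies
$\qbar(x)=\sum_a\qbar(xa)$. It therefore defines a measure $\qbar\le q$ of mass
$m(q)$, the \emph{measure part} of $q$~\cite{lv}. Any measure below $q$ is below
each of these sums, so $\qbar$ is the largest such measure. Let $\qbar_k$ be the
part of $\qbar$ that is absolutely continuous with respect to $\mu_k$, let $c_k$
be its mass, and put $D_k:=\dl{\mu_k}{\qbar_k/c_k}$, or $D_k:=\infty$ if $c_k=0$.

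\begin{proposition}[{Ledger; \cite[Prop.~B.2]{ouz}}]
\label{prop:ledger}
For any family, $\sigma(q;\mu_k)=c_k2^{-D_k}$ for all $k$. For a singular family,
\begin{equation}
\label{eq:ledger}
1-Z(q)=\underbrace{\bigl(1-m(q)\bigr)}_{\text{leakage}}
+\underbrace{\Bigl(m(q)-\sum_kc_k\Bigr)}_{\text{off the family}}
+\underbrace{\sum_kc_k\bigl(1-2^{-D_k}\bigr)}_{\text{misfit}},
\end{equation}
and each of the three terms is nonnegative.
\end{proposition}

\noindent(Proof: Appendix~\ref{app:ledger}.)

\section{What one square determines}
\label{sec:square}

\begin{lemma}[Bessel's inequality for shares]
\label{lem:bessel}
Let $\Fam$ be singular and $q$ a predictor. Put $w_k:=\sigma(q;\mu_k)$ and
$Z:=\sum_kw_k$. Then
\begin{equation}
\label{eq:kraft}
Z\le m(q),
\end{equation}
and, for every nonempty string $x$,
\begin{equation}
\label{eq:close}
\sqrt{\xi_w(x)}\le\sqrt{q(x)}+\sqrt{m(q)-Z}.
\end{equation}
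\end{lemma}

\noindent(Proof: Appendix~\ref{app:lemma}.)

\paragraph{In words.}
A predictor cannot hand out more in shares than its mass. If it hands out all
of its mass, it dominates the mixture whose weights are those shares.

It matters that~\eqref{eq:kraft} has $m(q)$ on the right, rather than $1$. A
mixture already gives each source at least its weight, and the weights use up
its mass, so no source gets more: this is attainment. Likewise, mass on a
measure singular to $\mu$ is already taken as that measure's share and cannot
help on $\mu$. After a reweighting, this gives the ledger.

\section{Discussion}
\label{sec:discussion}

\paragraph{What is saved.}
The Kraft law, attainment, the equality case and the converse are proved
without constructing $\qbar$. For these clauses the only measure theory is in
Fact~\ref{fact:sing}, which translates the hypothesis of singularity, one pair
at a time, into a statement about finite sums. The measure part and its Lebesgue
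decomposition appear only in the ledger, whose statement refers to them.

\paragraph{Limitations.}
We do not describe the achievable profiles on countable non-singular families, a
problem left open in~\cite{ouz}. The method does bound their Kraft constant. Put
$\Lambda:=\sup_j\sum_k\limsup_nB_n(\mu_j,\mu_k)$. Without singularity, the vectors
$u,v$ in the proof of Lemma~\ref{lem:bessel} still satisfy
$Z\le\langle u,v\rangle\le\|v\|$ on each finite subfamily, and
$\sqrt{w_jw_k}\le\frac12(w_j+w_k)$ gives $\limsup_n\|v\|^2\le\Lambda Z$. Hence
$C_\infty(\Fam)\le\Lambda$. This is Bombieri's form of Bessel's
inequality~\cite{bombieri}, read for regrets.

\paragraph{Conclusion.}
Shares are bounded by squared coordinates along almost orthonormal directions.
They can sum to one only if, in the limit, nothing of $\sqrt q$ lies outside
those directions, and then $q$ is a Bayes mixture.

\appendix

\section{Proofs}
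\label{app:proofs}

\noindent\textbf{Notation.}\par\smallskip
\noindent{\small
\begin{tabular}{@{}ll@{\qquad}ll@{}}
$m(q)$ & mass of $q$ & $\xi_w$ & Bayes mixture $\sum_kw_k\mu_k$\\
$\sigma(q;\mu)$ & share $2^{-R_\infty(q;\mu)}$ & $B_n(\mu,\nu)$ & affinity at horizon $n$\\
$Z(q)$ & Kraft sum $\sum_k\sigma(q;\mu_k)$ & $\qbar$ & measure part of $q$
\end{tabular}}

\subsection{Orthogonality and the square}
\label{app:lemma}

\begin{proof}[Proof of Fact~\ref{fact:sing}]
(a)$\Rightarrow$(b). Finite unions of cylinders approximate every Borel set in
$(\mu+\nu)$-measure. So for each $\delta>0$ some such union $E$ has
$\mu(E^c),\nu(E)\le\delta$. For large $n$, Cauchy--Schwarz on $E$ and on $E^c$ gives
$B_n(\mu,\nu)\le\sqrt{\nu(E)}+\sqrt{\mu(E^c)}\le2\sqrt\delta$.

(b)$\Rightarrow$(c). Use $\min\{s,t\}\le\sqrt{st}$.

(c)$\Rightarrow$(a). The sum in (c) equals $\mu(E_n^c)+\nu(E_n)$, where $E_n$ is the
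union of the length-$n$ cylinders with $\mu(x)>\nu(x)$. Choose $n_i$ making it at
most $2^{-i}$. By Borel--Cantelli, $E:=\limsup_iE_{n_i}$ has $\mu(E^c)=\nu(E)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Both claims pass to the limit along increasing finite subfamilies, so assume
that $J$ is finite. In the Euclidean space with coordinates indexed by $\Ac^n$, put
\[
u:=\sqrt q,\qquad v:=\sum_k\sqrt{w_k}\,\sqrt{\mu_k}.
\]
By Jensen's inequality for $t\mapsto2^t$,
\[
\langle u,\sqrt{\mu_k}\rangle
=\E_{\mu_k}\sqrt{\frac{q(X_{1:n})}{\mu_k(X_{1:n})}}
\;\ge\;2^{-R_n(q;\mu_k)/2}\;\ge\;\sqrt{w_k},
\]
so $\langle u,v\rangle\ge Z$. As $n\to\infty$, we have $\|u\|^2\to m(q)$ by
definition, and $\|v\|^2=\sum_{j,k}\sqrt{w_jw_k}\,B_n(\mu_j,\mu_k)\to Z$ by
Fact~\ref{fact:sing}. Therefore
\begin{equation}
\label{eq:square}
0\le\|u-v\|^2=\|u\|^2-2\langle u,v\rangle+\|v\|^2\le m(q)-Z+o(1),
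\end{equation}
which proves~\eqref{eq:kraft}.

Now let $n\ge|x|$ and keep only the coordinates that extend $x$. On these, $u$ has
norm at most $\sqrt{q(x)}$, because $q$ is a predictor, and $v$ has norm at least
$\sqrt{\xi_w(x)}$, because $v^2\ge\xi_w$ in each coordinate. The triangle
inequality gives $\sqrt{\xi_w(x)}\le\sqrt{q(x)}+\|u-v\|$, and \eqref{eq:close}
follows from~\eqref{eq:square}.
\end{proof}

\subsection{The frontier}
\label{app:frontier}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(i) By \eqref{eq:kraft}, $Z(q)\le m(q)\le1$. The deficit formula is proved in
Appendix~\ref{app:ledger}; the other clauses do not use it.

(ii) By \eqref{eq:dom}, $\sigma(\xi_w;\mu_k)\ge w_k$ for every $k$. By
\eqref{eq:kraft}, these shares sum to at most $m(\xi_w)=\sum_kw_k$. So each equals
$w_k$.

(iii) Suppose $Z(q)=1$ and put $w_k:=\sigma(q;\mu_k)$. Then $m(q)=1$ by
\eqref{eq:kraft}, and $\xi_w\le q$ by \eqref{eq:close}. Over $\Ac^n$, the values of
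$\xi_w$ sum to one and those of $q$ to at most one, so $q=\xi_w$. Conversely, by
(ii), the shares of a full-mass mixture are its weights, which sum to one.
Finally, the order-reversing substitution $w_k=2^{-r_k}$ turns $\Kraft_J$ into
$\{w\ge0:\sum_kw_k\le1\}$, whose maximal points are those of sum one.

(iv) Write $\mu:=\mu_i$, $\nu:=\mu_j$ and $q:=\frac12(\mu+\nu)$. The infimum
$\eta$ in Fact~\ref{fact:sing}(c) is positive. Since $\log(1+t)\ge\min\{1,t\}$ for
$t\ge0$,
\[
1-R_n(q;\mu)=\E_\mu\log\Bigl(1+\frac{\nu(X_{1:n})}{\mu(X_{1:n})}\Bigr)
\ge\sum_{x\in\Ac^n}\min\{\mu(x),\nu(x)\}\ge\eta
\]
for all $n$, and the same holds with $\mu$ and $\nu$ exchanged. Thus
$C_\infty(\Fam)\ge\sigma(q;\mu)+\sigma(q;\nu)\ge2^\eta>1$. On a singular family,
(i) gives $C_\infty(\Fam)\le1$, and any member, used as a predictor, attains this
value.
\end{proof}

\subsection{The ledger}
\label{app:ledger}

\begin{proof}[Proof of Proposition~\ref{prop:ledger}]
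\emph{One source.} Fix $k$, and write $\mu:=\mu_k$ and $\qbar=\alpha+\beta$, where
$\alpha:=\qbar_k$ and $\beta\perp\mu$. By the definitions of $c_k$ and $D_k$, we
have $\sigma(\alpha;\mu)=c_k2^{-D_k}$. Since $q\ge\alpha$, it remains to show that
$R_\infty(q;\mu)\ge R_\infty(\alpha;\mu)$.

Fix $n\ge1$ and $\delta>0$, and set
\[
g(x):=\frac{\delta\,\mu(x)}{\alpha(x)+\delta}\in[0,1]\qquad(x\in\Ac^n).
\]
Let $q'$ be the predictor equal to $q(y)$ for $|y|<n$ and to $g(y_{1:n})q(y)$ for
$|y|\ge n$. Let $\beta'$ be the measure $\beta$ multiplied by $g(x)$ on the cylinder
of each $x\in\Ac^n$. Then $q'\ge\beta'$ and $\beta'\perp\mu$. Apply
\eqref{eq:kraft} to $q'$ and the two sources $\mu$ and $\beta'/m(\beta')$, omitting
the second if $\beta'=0$. By \eqref{eq:dom} the second has share at least
$m(\beta')$, so
\[
\sigma(q';\mu)\le m(q')-m(\beta')
=\sum_{x\in\Ac^n}g(x)\bigl(\qbar(x)-\beta(x)\bigr)
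=\sum_{x\in\Ac^n}g(x)\alpha(x)\le\delta .
\]
Also $R_N(q;\mu)=R_N(q';\mu)+\E_\mu\log g(X_{1:n})$ for $N\ge n$, where the last
term is finite. Hence
\[
R_\infty(q;\mu)\ge\log\frac1\delta+\E_\mu\log g(X_{1:n})
=\E_\mu\log\frac{\mu(X_{1:n})}{\alpha(X_{1:n})+\delta}.
\]
As $\delta\downarrow0$, the finite sum on the right tends to $R_n(\alpha;\mu)$. Now
let $n\to\infty$.

\emph{A singular family.} The sources $\qbar_k/c_k$ with $c_k>0$ are pairwise
singular, because $\qbar_k\ll\mu_k$. By \eqref{eq:dom}, $q$ gives them shares at
least $c_k$, so \eqref{eq:kraft} gives $\sum_kc_k\le m(q)\le1$. Since also
$D_k\ge0$, the three terms of \eqref{eq:ledger} are nonnegative. Their sum is
$1-\sum_kc_k2^{-D_k}=1-Z(q)$.
\end{proof}

\section{Related work and provenance}
\label{app:provenance}

\begin{center}
\small
\begin{tabular}{p{4.1cm}p{5.3cm}p{4.3cm}}
\hline
\textbf{Result} & \textbf{Antecedents} & \textbf{Role}\\
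\hline
Singularity criterion (\ref{fact:sing}) & \cite{kakutani,ckraft} & classical; proof included\\
Bessel for shares (\ref{lem:bessel}) & Bessel; \cite{veh,lovasz,dalai} & standard tools, new use\\
Frontier theorem (\ref{thm:frontier}) & \cite{ouz}, after \cite{mf,hutter} & known; new proof\\
Ledger (\ref{prop:ledger}) & \cite{ouz}; reweighting as in \cite{dv} & known; new proof\\
\hline
\end{tabular}
\end{center}

\paragraph{Frontier.}
The closest work is~\cite{ouz}, which contains the only earlier proof of the full
statement that we know. The ledger, and the use of the equal mixture as the
witness for the converse, are due to its authors. Lower bounds on redundancy from
distinguishable sources go back at least to Merhav and Feder~\cite{mf}. For
finitely many sources at a fixed horizon, the completeness of Bayes mixtures is
an instance of Wald's theory~\cite{wald}.

\paragraph{Square roots.}
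Treating square roots of measures as vectors, so that singularity becomes
orthogonality, is Kakutani's method for product measures~\cite{kakutani}. The
criterion for general sequences is due to C.~Kraft~\cite{ckraft}, who is not the
Kraft of the coding inequality. Our Jensen step is the familiar comparison of
the R\'enyi divergences of orders $\frac12$ and $1$~\cite[Thm.~3]{veh}. Bessel's
inequality is the counting step in Lov\'asz's bound on zero-error
capacity~\cite{lovasz}, and Dalai~\cite{dalai} relates that bound to square roots
of probabilities and to R\'enyi information radii. The weight $g$ in
Appendix~\ref{app:ledger} is a regularised form of the optimal test function in
the Donsker--Varadhan formula~\cite{dv}. What we add is that Bessel's inequality,
with its remainder and with the mass of the predictor as the bound, yields
clauses (i)--(iii) in full.

\end{document}
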